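# Imaginary Play Revisited: one substitution per learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokutta and Xu showed that weak online learners playing against one another return an approximately robust solution, with error bounded by their average regrets. We prove their theorem and its multi-objective form by one chain of inequalities, in which each regret guarantee replaces one argument of the objective. Hypotheses, constants and probabilities are unchanged. The auxiliary joint learner and the computations with nested maxima disappear, and a factor $n+1$ in one of their bounds improves to $n$.

For two learners the chain is the classical regret argument, and we have not found a proof simpler than that. We show instead that all of its steps, including the union bound, can be tight at once.

## 1 Introduction

This note concerns the proof that online learners solve the robust optimization problem

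$$\underset{\mathbf x\in\mathcal X}{\text{Minimize}}\ \ \underset{\mathbf u\in\mathcal U}{\text{Maximize}}\ \ f(\mathbf x,\mathbf u).$$

In the *imaginary play* of Pokutta and Xu [8], one learner proposes decisions, another proposes scenarios, and the average decision is returned. Their main theorem [8, Theorem 4.4] bounds the error of this average with high probability. It allows randomized learners and needs no concavity in $\mathbf u$. Its general form [8, Theorem 5.3] treats $n$ objectives with $n+2$ learners. We prove both.

**Contribution.** Our results, and their limits, are as follows.

*A direct proof.* In [8] the general theorem is reached in stages. The dual learners are merged into one, a proposition bounds the regret of the merged learner, and a duality-gap argument is applied to the resulting pair. We replace these stages by five consecutive inequalities, or four in the two-learner case. The only tools are Jensen's inequality and a union bound.

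*A better constant.* The same substitutions shorten the analysis of the explicit maximum and improve its randomized version.

*Where we fall short.* Our proofs are simpler than those in [8], mainly for several objectives. For two learners, however, the chain is the folklore argument going back to Freund and Schapire [5]. We therefore do **not** claim to beat the simplest known proof in that case. We prove that none of its inequalities can be sharpened and that none of the three hypotheses behind them can be dropped. This suggests that there is little left to remove, but it is not a theorem about all possible proofs.

## 2 Preliminaries and motivation

We write $\Delta(n)$ for the unit simplex and $\sum_t$ for $\sum_{t=1}^T$. Sets are nonempty, objectives are real-valued, and all maps and events considered are assumed measurable. We use suprema and infima, so no optimum needs to be attained.

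We work in the model of [8, Section 3]. A *learner* computes its move in round $t$ from the moves of earlier rounds and a private seed $\xi_t$. All seeds of all learners are independent.

The opposing sequence is *non-oblivious non-anticipatory* (NONA) if its $t$-th term, which may depend on $\xi_1,\dots,\xi_{t-1}$, is independent of $\xi_t,\xi_{t+1},\dots$. A *weak learner* meets its regret bound with probability at least $1-\delta$ against every NONA sequence. We fix $T$ and $\delta$ and abbreviate a regret bound $R(T,\delta)$ to $R$.

### 2.1 The usual route

It is standard that the sum of two regrets bounds the duality gap of average play; see [5], [2, Chapter 7], and the treatments in [7, 9]. Working with a fixed comparator, as we do, is also standard. It is used for non-convex games in [1], for example.

For several robust constraints, the closest work besides [8] is that of Ho-Nguyen and Kılınç-Karzan [6]. They assume concavity in each uncertain parameter and split a saddle-point gap into per-constraint regrets and a primal term. The merging of learners in [8, Proposition 5.2] is akin to the convex-hull construction of [4]. We use the same ingredients as these works, without forming a gap or a merged learner.

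### 2.2 A motivating example

Let $f(a,b)=ab$ on $[0,1]\times[0,1]$. The worst-case cost of $a$ is $a$, so the optimal value is $0$ and the error of the average $\bar a$ is $\bar a$. On any run, the regrets of the minimizer and the maximizer after $t$ rounds are

$$A_t=\sum_{\tau\le t}a_\tau b_\tau,\qquad B_t=\sum_{\tau\le t}a_\tau(1-b_\tau).$$

Hence $T\bar a=A_T+B_T$. Here the error *equals* the sum of the average regrets, so a proof has to charge each regret in full.

## 3 Warmup: Two Weak Learners

Let $\varphi(\mathbf x)=\sup_{\mathbf u\in\mathcal U}f(\mathbf x,\mathbf u)$ be the worst-case cost.

**Assumption 3.1 (Convexity).** The set $\mathcal X$ is convex, and so is $f(\cdot,\mathbf u)$ for each $\mathbf u\in\mathcal U$.

**Assumption 3.2 (Two learners).** There are weak learners $\mathcal L_u$ and $\mathcal L_x$ whose regret bounds are, respectively,

$$\sum_t f(\mathbf x_t,\mathbf u)\le\sum_t f(\mathbf x_t,\mathbf u_t)+R_u\qquad\text{for all }\mathbf u\in\mathcal U,\tag{1}$$

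$$\sum_t f(\mathbf x_t,\mathbf u_t)\le\sum_t f(\mathbf x,\mathbf u_t)+R_x\qquad\text{for all }\mathbf x\in\mathcal X.\tag{2}$$

Here and below, "for all" is part of the event that has probability at least $1-\delta$.

> **Algorithm 1** (Parallel play [8]). In each round $t=1,\dots,T$, all learners move simultaneously, using only earlier moves and their own seeds. Return $\bar{\mathbf x}=\frac1T\sum_t\mathbf x_t$.

The next statement is [8, Theorem 4.4]. All proofs are in Appendix A.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, with probability at least $1-2\delta$ the output of Algorithm 1 satisfies*

$$\varphi(\bar{\mathbf x})\le\inf_{\mathbf x\in\mathcal X}\varphi(\mathbf x)+\frac{R_x+R_u}{T}.\tag{3}$$

Since the seeds are independent, one might hope to replace $1-2\delta$ by $(1-\delta)^2$. This is not possible, and the error term cannot be lowered either.

**Proposition 3.4.** *Let $R_x,R_u\ge1$ be integers, let $T>R_x+R_u$, and let $0<\delta\le\frac12$. There are a bilinear instance and learners satisfying Assumptions 3.1 and 3.2 for which (3) fails with probability exactly $2\delta$ and otherwise holds with equality.*

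**Remark 3.5 (Each hypothesis is needed).**

1. Without convexity of the objective, take $f(x,u)=x(1-x)$ on $\mathcal X=[0,1]$ and let $x_t$ alternate between $0$ and $1$. Both regrets are always zero, yet the error is $1/4$ for even $T$.
2. Without (2), take the game of Section 2.2. The learner $b_t\equiv1$ has zero regret against every sequence, yet $a_t\equiv1$ has error $1$.
3. Without (1), take the same game and play $a_t=1$ if $A_{t-1}=0$, and $a_t=0$ otherwise. This learner has regret at most $1$ against every sequence, yet its error against $b_t\equiv0$ is $1$.

## 4 Multiple Objectives: One More Substitution

Now take objectives $f^i:\mathcal X\times\mathcal U^i\to\mathbb R$ for $i=1,\dots,n$, each satisfying Assumption 3.1, and a set of weights $\Lambda\subseteq\Delta(n)$. For $\mathbf u=(\mathbf u^1,\dots,\mathbf u^n)\in\prod_i\mathcal U^i$ put

$$g(\mathbf x,\mathbf u,\lambda)=\sum_{i=1}^n\lambda^if^i(\mathbf x,\mathbf u^i),\qquad F(\mathbf x,\mathbf u)=\sup_{\lambda\in\Lambda}g(\mathbf x,\mathbf u,\lambda),\qquad \Phi(\mathbf x)=\sup_{\mathbf u}F(\mathbf x,\mathbf u).$$

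The task is to minimize $\Phi$.

### The distributional maximum

In this variant the weights have their own learner.

**Assumption 4.1 ($n+2$ learners).** There are weak learners $\mathcal L_u^1,\dots,\mathcal L_u^n$, $\mathcal L_\lambda$ and $\mathcal L_x$ whose regret bounds are, respectively,

$$\sum_t f^i(\mathbf x_t,\mathbf u^i)\le\sum_t f^i(\mathbf x_t,\mathbf u^i_t)+R_u^i\qquad\text{for all }\mathbf u^i\in\mathcal U^i,\tag{4}$$

$$\sum_t g(\mathbf x_t,\mathbf u_t,\lambda)\le\sum_t g(\mathbf x_t,\mathbf u_t,\lambda_t)+R_\lambda\qquad\text{for all }\lambda\in\Lambda,\tag{5}$$

$$\sum_t g(\mathbf x_t,\mathbf u_t,\lambda_t)\le\sum_t g(\mathbf x,\mathbf u_t,\lambda_t)+R_x\qquad\text{for all }\mathbf x\in\mathcal X.\tag{6}$$

Write $R_u=\max_iR_u^i$. The next statement is [8, Theorem 5.3].

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, with probability at least $1-(n+2)\delta$ the output of Algorithm 1 satisfies*

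$$\Phi(\bar{\mathbf x})\le\inf_{\mathbf x\in\mathcal X}\Phi(\mathbf x)+\frac{R_u+R_\lambda+R_x}{T}.$$

The proof rests on the fact that the hypotheses already fit end to end. After averaging (4) with weights $\lambda^i$, the sum on its right is the sum on the left of (5). The sum on the right of (5) is in turn the sum on the left of (6).

### The explicit maximum

In this variant there is no learner for the weights.

**Assumption 4.3 ($n+1$ learners).** There are weak learners $\mathcal L_u^1,\dots,\mathcal L_u^n$ with regret bounds (4), and a weak learner $\mathcal L_x$ with regret bound

$$\sum_tF(\mathbf x_t,\mathbf u_t)\le\sum_tF(\mathbf x,\mathbf u_t)+R_x\qquad\text{for all }\mathbf x\in\mathcal X.\tag{7}$$

**Theorem 4.4.** *Run Algorithm 1 under Assumption 4.3. With probability at least $1-(n+1)\delta$ the following hold.*

*(i) Under Assumption 3.1, $\ \Phi(\bar{\mathbf x})\le\inf_{\mathbf x}\Phi(\mathbf x)+(R_u+R_x)/T$.*

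*(ii) Suppose instead that $\Lambda=\Delta(n)$ and all $f^i\ge0$, with no convexity assumed. Then the empirical distribution $\bar\mu$ of $\mathbf x_1,\dots,\mathbf x_T$ satisfies*

$$\sup_{\mathbf u}\mathbb E_{\mathbf x\sim\bar\mu}F(\mathbf x,\mathbf u)\le n\,\inf_{\mu}\,\sup_{\mathbf u}\mathbb E_{\mathbf x\sim\mu}F(\mathbf x,\mathbf u)+\frac{nR_x+\sum_iR_u^i}{T},$$

*where $\mu$ ranges over the distributions on $\mathcal X$.*

Part (i) is [8, Theorem C.2]. Part (ii) is the approximation bound of [8, Theorem C.8], with both factors $n+1$ replaced by $n$.

## A Proofs

No result from the references is used below.

### A.1 Proofs from Section 3

**Proof of Theorem 3.3.** Pick a learner and condition on all seeds but its own. Moves are simultaneous, so the opposing moves in round $t$ are then functions of its seeds $\xi_1,\dots,\xi_{t-1}$ and form a NONA sequence. Its regret bound thus fails with probability at most $\delta$, conditionally and hence unconditionally.

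By the union bound, (1) and (2) both hold with probability at least $1-2\delta$. On that event, for all $\mathbf x$ and $\mathbf u$,

$$\begin{aligned}
Tf(\bar{\mathbf x},\mathbf u)&\le\sum_tf(\mathbf x_t,\mathbf u)&&\text{by convexity}\\
&\le\sum_tf(\mathbf x_t,\mathbf u_t)+R_u&&\text{by (1)}\\
&\le\sum_tf(\mathbf x,\mathbf u_t)+R_u+R_x&&\text{by (2)}\\
&\le T\varphi(\mathbf x)+R_u+R_x.
\end{aligned}$$

Take the supremum over $\mathbf u$ and the infimum over $\mathbf x$. ∎

**Proof of Proposition 3.4.** We give each player in Section 2.2 a second coordinate that does not affect the payoff. Thus $\mathcal X=\mathcal U=[0,1]^2$ and $f((a,s),(b,s'))=ab$. The regrets are still $A_T$ and $B_T$, and the error is still $\bar a$. The learners use the extra coordinates to toss a common coin by simultaneous announcement, a standard device in cryptography (cf. [3]).

*The learners.* In round 1 they play $(1,s)$ and $(0,s')$, where $s$ and $s'$ are their own seeds, uniform on $[0,1]$. From the observed first moves, each computes $\sigma=(s+s')\bmod 1$ and the budgets

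$$\rho_x=R_x+\mathbf 1[0\le\sigma<\delta],\qquad\rho_u=R_u+\mathbf 1[\delta\le\sigma<2\delta].$$

For $t\ge2$ their second coordinates are $0$, and their first coordinates are

$$a_t=\mathbf 1[A_{t-1}\le\rho_x-1],\qquad b_t=\mathbf 1[B_{t-1}>\rho_u-1].$$

*They are weak learners.* Let the first learner face any opponent. We have $A_1\le1\le\rho_x$. Each later increment $a_tb_t$ is at most $1$, and is $0$ unless $A_{t-1}\le\rho_x-1$. Hence $A_T\le\rho_x$. The same reasoning, applied to the increments $a_t(1-b_t)$, shows that the second learner ensures $B_T\le\rho_u$ against any opponent.

The first move of a NONA opponent is independent of the learner's first seed, so $\sigma$ is uniform. Each learner's budget therefore equals its stated regret bound with probability $1-\delta$.

*Their joint play.* The pair $(a_t,b_t)$ equals $(1,0)$ for $\rho_u$ rounds, then $(1,1)$ for $\rho_x$ rounds, and $(0,1)$ afterwards. Since $\rho_x+\rho_u\le R_x+R_u+1\le T$, the error is

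$$\bar a=\frac{\rho_x+\rho_u}{T}=\frac{R_x+R_u+\mathbf 1[\sigma<2\delta]}{T}.$$

The event $\sigma<2\delta$ has probability $2\delta$. ∎

### A.2 Proofs from Section 4

The first paragraph of the proof of Theorem 3.3 does not depend on the number of learners. With $k$ learners, all regret bounds therefore hold with probability at least $1-k\delta$. We work on this event.

**Proof of Theorem 4.2.** For all $\mathbf x$, $\mathbf u$ and $\lambda\in\Lambda$,

$$\begin{aligned}
Tg(\bar{\mathbf x},\mathbf u,\lambda)&\le\sum_tg(\mathbf x_t,\mathbf u,\lambda)&&\text{by convexity, as }\lambda\ge0\\
&\le\sum_tg(\mathbf x_t,\mathbf u_t,\lambda)+R_u&&\text{by (4), averaged with weights }\lambda^i\\
&\le\sum_tg(\mathbf x_t,\mathbf u_t,\lambda_t)+R_u+R_\lambda&&\text{by (5)}\\
&\le\sum_tg(\mathbf x,\mathbf u_t,\lambda_t)+R_u+R_\lambda+R_x&&\text{by (6)}\\
&\le T\Phi(\mathbf x)+R_u+R_\lambda+R_x.
\end{aligned}$$

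Take the supremum over $(\mathbf u,\lambda)$ and the infimum over $\mathbf x$. ∎

**Proof of Theorem 4.4.** For (i), use the first two lines of the preceding chain, then $g\le F$, then (7). For all $\mathbf x$, $\mathbf u$ and $\lambda\in\Lambda$ this gives

$$Tg(\bar{\mathbf x},\mathbf u,\lambda)\le\sum_tF(\mathbf x_t,\mathbf u_t)+R_u\le\sum_tF(\mathbf x,\mathbf u_t)+R_u+R_x\le T\Phi(\mathbf x)+R_u+R_x,$$

and we conclude as before.

For (ii), we have $F=\max_if^i$, so nonnegativity gives $F\le\sum_if^i\le nF$. Together with (4) and (7) this yields, for all $\mathbf x$ and $\mathbf u$,

$$\begin{aligned}
\sum_tF(\mathbf x_t,\mathbf u)&\le\sum_i\sum_tf^i(\mathbf x_t,\mathbf u^i)\le\sum_i\sum_tf^i(\mathbf x_t,\mathbf u_t^i)+\sum_iR_u^i\\
&\le n\sum_tF(\mathbf x_t,\mathbf u_t)+\sum_iR_u^i\le n\sum_tF(\mathbf x,\mathbf u_t)+nR_x+\sum_iR_u^i.
\end{aligned}$$

The left side is $T\,\mathbb E_{\mathbf x\sim\bar\mu}F(\mathbf x,\mathbf u)$. Integrate the right side over $\mathbf x\sim\mu$ and bound each $\mathbb E_{\mathbf x\sim\mu}F(\mathbf x,\mathbf u_t)$ by $\sup_{\mathbf u'}\mathbb E_{\mathbf x\sim\mu}F(\mathbf x,\mathbf u')$. Then divide by $T$ and take the supremum over $\mathbf u$ and the infimum over $\mu$. ∎
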